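# SPARSITY PATTERNS FOR WHICH THE OPTIMAL POSITIVE DEFINITE UPDATE IS UNIFORMLY STABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Hessian approximation and the average Hessian along a step have eigenvalues in $[1,\kappa]$, then the BFGS update has condition number at most $4\kappa^2$, whatever the number of variables $n$. It is asked when Fletcher's sparse version of the update has a bound of this kind. For patterns with a bounded number of nonzeros per row, the largest possible norm of the update is estimated from above and below by the size of certain weighted subtrees of the sparsity graph. If these patterns also factorize without fill-in, a necessary and sufficient condition for stability uniformly in $n$ follows.

For patterns without fill-in whose neighbourhoods of radius $r$ have $O(r^d)$ vertices, the critical exponent is three. The condition number is polynomially bounded in $\kappa$ if $d<3$, and bounded by the exponential of a power of $\kappa$ if $d=3$. For every $d>3$ there are trees on which a fixed $\kappa$ gives a condition number of order $n^2$, which is the worst possible. When fill-in is permitted, stability holds for $d\le2$ and fails on a three-dimensional mesh.

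**Key words.** sparse matrix update, BFGS formula, condition number, chordal graph, volume growth

**AMS subject classifications.** 65K05, 90C53, 05C50

## 1. Background and introduction.

A quasi-Newton method for minimizing a function of $n$ variables keeps a positive definite approximation $B$ to the Hessian matrix. After a step $\delta\ne0$, the change in the gradient is $\gamma=G\delta$, where $G$ is the average Hessian along the step. The matrix $B$ is then replaced by a matrix $A$ such that $A\delta=\gamma$. We write $H=B^{-1}$ and $K=A^{-1}$.

Let the sparsity pattern be given by a connected graph $\Gamma$ on $\{1,\dots,n\}$, $n\geq 2$. A symmetric matrix is called *sparse* if its off-diagonal elements vanish outside the edges of $\Gamma$. The operator $\mathcal G$ sets those elements of any matrix to zero. Using the measure function of Byrd and Nocedal [3], Fletcher [6] defines the update by the problem

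$$
\underset{A>0}{\text{minimize}}\quad \operatorname{trace}(HA)-\ln\det(HA)\quad\text{subject to}\quad A\text{ sparse},\quad A\delta=\gamma. \tag{1.1}
$$

He shows [6, Theorem 2.1] that the solution satisfies

$$
\mathcal G(K)=\mathcal G(H+\lambda\delta^T+\delta\lambda^T) \tag{1.2}
$$

for some $\lambda\in\mathbb R^n$. If $\Gamma$ is complete then $A$ is the BFGS update. His algorithm applies when $\Gamma$ has *no fill-in*, meaning that the neighbours of any vertex $i$ that are numbered after $i$ are mutually adjacent. Band matrices and suitably numbered trees are examples.

Toint [13] proves that a positive definite update exists if $\delta^T\gamma>0$ and $\delta$ has no zero element. Sorensen [12] shows that it may be arbitrarily large when an element of $\delta$ is small. Fletcher [6, §8] observes that such growth cannot occur if $B$ and $G$ are both positive definite and well behaved. We express this by assuming throughout that

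$$
B,\ G\ \text{ are sparse},\qquad I\le B\le\kappa I,\qquad I\le G\le\kappa I . \tag{1.3}
$$

His observation is correct for each fixed $n$. A sparse update is intended for large problems, however, so it is natural to ask whether the bound depends on $n$.

Let $\chi(\Gamma,\kappa)$ be the supremum of the spectral condition number $\operatorname{cond}(A)$ over all $\delta$ and all $B,G$ satisfying (1.3). A family of patterns is *uniformly stable* if, for every $\kappa$, $\chi(\Gamma,\kappa)$ is bounded over the family. In the dense case the BFGS formulae give $\|A\|\le2\kappa$ and $\|K\|\le\kappa+1$, so $\chi\le4\kappa^2$ for every $n$.

The question of which sparse patterns are uniformly stable does not appear to have been studied. The duality and geometry of variational updates are treated in [7] and [8]. The closest results known to us concern stationary maximum entropy spectral estimation, where the solution can have a singular part in three or more dimensions but not in one or two (Lang and McClellan [9]; Ringh, Karlsson and Lindquist [11, Corollary 2.3]). That mechanism reappears in §7.

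The main effect found here is a different one. It comes from the freedom in $\delta$, it occurs on trees, and it has a different critical exponent. It can make the elements of $A$ and $\mathcal G(K)$ themselves of order $n$.

A weighted trace inequality is derived in §2. It is used in §3 to estimate the worst case of $\|A\|$ in terms of a graph parameter $N(t)$, for any pattern with a bounded number of nonzeros per row. In §4 it is shown that a family of such patterns with no fill-in is uniformly stable if and only if $N(t)$ is bounded over the family for every $t$. The critical exponent three is established in §5. In §6 it is deduced that, with no fill-in, growth exponent at most three and a mild condition on $\delta$, the number of Newton steps needed to compute the update is independent of $n$. Patterns with fill-in are considered in §7, and some limitations are discussed in §8.

Every vertex of $\Gamma$ is assumed to have at most $m-1$ neighbours, where $m\ge2$. Graph distance is denoted by $\operatorname{dist}$, and $\sum_{i\sim j}$ is a sum over edges, each counted once.

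## 2. A weighted trace inequality.

Because $G$ is feasible in (1.1), and the objective is strictly convex with compact level sets, the update exists and is unique. By convexity, (1.2) is also sufficient for a feasible $A>0$ to be the update.

Two consequences of (1.2) are used repeatedly. First,

$$
v^TKv=v^THv\quad\text{if } v^T\delta=0 \text{ and } v \text{ is supported on a vertex or an edge}. \tag{2.1}
$$

Second, $A-G$ is sparse and $(A-G)\delta=0$, so $\operatorname{trace}((A-G)(K-H))=0$. This can be written as

$$
\operatorname{trace}(AH)+\operatorname{trace}(GK)=n+\operatorname{trace}(GH)\le2\kappa n. \tag{2.2}
$$

Since $\|A\|\le\kappa\operatorname{trace}(AH)$ and $\|K\|\le\operatorname{trace}(GK)$, it follows for every pattern that

$$
\|K\|\le2\kappa n,\qquad \chi(\Gamma,\kappa)\le\kappa^3n^2. \tag{2.3}
$$

Thus the diagonal elements of $A$ and $K$ are bounded on average. To bound them individually, (2.2) is localized by an exponential weight, in the manner of Agmon [1]. The weight has to vary more slowly where $K$ is large, so we define the edge lengths

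$$
\omega_{ij}=\frac{\varepsilon}{\sqrt{1+K_{ii}+K_{jj}}},\qquad \varepsilon=\frac1{4m\kappa}. \tag{2.4}
$$

LEMMA 2.1. *Let $\phi_i>0$ satisfy $|\ln\phi_i-\ln\phi_j|\le\omega_{ij}$ on every edge. Then*

$$
\sum_i\phi_i\,(K_{ii}+A_{ii}/\kappa)\le4\kappa\sum_i\phi_i. \tag{2.5}
$$

*Proof.* Let $\Phi=\operatorname{diag}(\phi_i)$ and $\langle X\rangle=\operatorname{trace}(\Phi X)$. On each edge

$$
|\phi_i-\phi_j|\le2\omega_{ij}\sqrt{\phi_i\phi_j},\qquad \big(\sqrt{\phi_i}-\sqrt{\phi_j}\big)^2\le\varepsilon^2\sqrt{\phi_i\phi_j},
$$

and for any $X\ge0$

$$
\sum_{i\sim j}\sqrt{\phi_i\phi_j}\,|X_{ij}|\le\tfrac12m\langle X\rangle. \tag{2.6}
$$

If $X$ is sparse and $Y$ is symmetric, then

$$
\langle XY\rangle=\operatorname{trace}(\Phi^{1/2}X\Phi^{1/2}Y)+\sum_{i\sim j}\big(\sqrt{\phi_i}-\sqrt{\phi_j}\big)^2X_{ij}Y_{ij}.
$$

Using $H\ge I/\kappa$, $|H_{ij}|\le1$, $G\ge I$, $|G_{ij}|\le\kappa$ and (2.6), we obtain

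$$
\langle AH\rangle\ge\tfrac{31}{32}\langle A\rangle/\kappa,\qquad \langle GK\rangle\ge\tfrac{31}{32}\langle K\rangle. \tag{2.7}
$$

Now let $E=A-G$ and $\Delta=K-H$. From (1.2) and $E\delta=0$,

$$
(E\Delta)_{ii}=\sum_jE_{ij}(\lambda_j\delta_i-\lambda_i\delta_j).
$$

The summand is antisymmetric in $i$ and $j$, so

$$
\langle E\Delta\rangle=\sum_{i\sim j}(\phi_i-\phi_j)E_{ij}(\lambda_j\delta_i-\lambda_i\delta_j).
$$

On an edge, $(\lambda_j\delta_i-\lambda_i\delta_j)^2=\Delta_{ij}^2-\Delta_{ii}\Delta_{jj}$. This is minus the determinant of a $2\times2$ submatrix of $\Delta$ whose eigenvalues lie in $[-1,K_{ii}+K_{jj}]$. It is therefore at most $K_{ii}+K_{jj}$. Hence (2.4) and (2.6) give

$$
|\langle E\Delta\rangle|\le\varepsilon m(\langle A\rangle+\langle G\rangle)\le\tfrac14(\langle A\rangle/\kappa+\langle I\rangle). \tag{2.8}
$$

Finally,

$$
\langle AH\rangle+\langle GK\rangle=\langle I\rangle+\langle GH\rangle-\langle E\Delta\rangle,
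$$

and $\langle GH\rangle\le\kappa\langle I\rangle$. Substituting (2.7) and (2.8) gives $\frac{23}{32}(\langle K\rangle+\langle A\rangle/\kappa)\le\frac94\kappa\langle I\rangle$, which implies (2.5). □

## 3. The size of the update.

Inequality (2.5) does not immediately give a bound, because $\phi$ depends on $K$. The circumstances in which a bound can fail are described by the following parameter.

DEFINITION. *Let $t\ge1$. A $t$-tree is a rooted tree $T$ that is a subgraph of $\Gamma$, not necessarily induced, and whose vertices can be given weights $w_i>0$ such that*

$$
\sum_{i\in T}w_i^2\le t|T|,\qquad \sum_{i\in\text{path}}1/w_i\le1\quad\text{for every path in $T$ from the root}. \tag{3.1}
$$

*The largest number of vertices in a $t$-tree is denoted by $N(t)$.*

Clearly $w_i\ge1$ and $N(t)\ge1$. A $t$-tree must have many leaves. To see this, partition a $t$-tree with $\ell$ leaves into $\ell$ paths, each of which is part of a path from the root. By Hölder's inequality, such a path with $k$ vertices has $\sum w_i^2\ge k^3$. Hence $t|T|\ge|T|^3/\ell^2$, that is

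$$
\ell\ge|T|/\sqrt t. \tag{3.2}
$$

For example, $N(t)\le2\sqrt t$ for tridiagonal matrices of any order.

LEMMA 3.1. *Give the edges of $\Gamma$ lengths in $(0,1]$. Let $\rho_i$ be the resulting distance from a vertex $o$, and let $\phi_i=e^{-\rho_i}$. In a tree of shortest paths from $o$, let $\omega_i$ be the length of the edge from $i$ to its parent, with $\omega_o=1$. If $\sum\phi_i\omega_i^{-2}\le s\sum\phi_i$, then $\sum\phi_i\le2N(200s)$.*

*Proof.* For $R\ge0$ let $T_R$ be the subtree on which $\rho_i\le R$, with weights

$$
w_i=7\omega_i^{-1}e^{(R-\rho_i)/4}.
$$

Along a path from the root,

$$
\sum 1/w_i\le\tfrac17\Big(1+e^{1/4}\int_0^Re^{-(R-\rho)/4}\,d\rho\Big)<1.
$$

Let $U(R)=\sum_{i\in T_R}w_i^2$. Either $T_R$ is a $200s$-tree or $|T_R|<U(R)/(200s)$. In both cases

$$
|T_R|\le N(200s)+U(R)/(200s). \tag{3.3}
$$

Moreover

$$
\int_0^\infty e^{-R}|T_R|\,dR=\sum\phi_i,\qquad \int_0^\infty e^{-R}U(R)\,dR=98\sum\phi_i\omega_i^{-2}.
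$$

Integrating (3.3) against $e^{-R}$ gives $\sum\phi_i\le N(200s)+\frac12\sum\phi_i$. □

THEOREM 3.2. *Let $M=8\kappa\,N\big((26m\kappa)^3\big)$. Then for every $\delta$ and all data satisfying (1.3),*

$$
K_{ii}\le M,\qquad A_{ii}\le\kappa M\quad(i=1,\dots,n),\qquad \|A\|\le m\kappa M. \tag{3.4}
$$

*Proof.* Fix a vertex $o$ and define $\phi$ as in Lemma 3.1, using the lengths (2.4). Lemma 2.1 applies to this $\phi$. A vertex has at most $m-1$ children, and $\phi$ is smaller at a child than at its parent. Therefore

$$
\sum\phi_i\omega_i^{-2}\le16m^2\kappa^2\sum\phi_i(1+mK_{ii})\le80m^3\kappa^3\sum\phi_i.
$$

Lemma 3.1 gives $\sum\phi_i\le2N((26m\kappa)^3)$. Since $\phi_o=1$, it follows from (2.5) that $K_{oo}+A_{oo}/\kappa\le M$. The bound on $\|A\|$ follows from the row sums of $|A_{ij}|$. □

The next result shows that the same parameter gives a lower bound. In the construction the leaves of a $t$-tree force $K_{ii}/\delta_i^2$ to be large at some vertex. Property (2.1) then transmits this to the root, where $\delta_i^2$ is itself large.

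THEOREM 3.3. *Let $t\ge1$, $\kappa\ge(14m^2t)^3$ and $N=N(t)$. There are data satisfying (1.3) for which*

$$
\|A\|\ge N/m,\qquad \operatorname{cond}(A)\ge N^2/m. \tag{3.5}
$$

*If $N\ge2m\sqrt t$, they can be chosen with $B=I$ and with a diagonal element of $K$ that exceeds $N$.*

*Proof.* If $N<2m\sqrt t$ then $\kappa>N^2$, and $A=B=G=\operatorname{diag}(\kappa,1,\dots,1)$ satisfies (3.5).

Otherwise let $T$ be a $t$-tree with $N$ vertices and root $o$. We may assume that $T$ spans $\Gamma$. Indeed, (1.2) is preserved when $A,B,G$ are extended by a unit matrix and $\delta,\lambda$ by zeros.

Define

$$
\delta_i=\begin{cases}\sqrt N& \text{if } i=o,\\ 0&\text{if $i$ is a leaf of $T$},\\ 1&\text{if $i$ is any other neighbour of $o$ in $\Gamma$},\\ w_i&\text{otherwise.}\end{cases}
$$

Let $\pi(i)$ be the parent of $i$, and let $\mathcal L$ be the set of leaves whose parent is not $o$. By (3.2),

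$$
\sigma:=\sum_{i\in\mathcal L}\delta_{\pi(i)}\ge|\mathcal L|\ge N/(2\sqrt t). \tag{3.6}
$$

Take $B=I$ and

$$
G=I+\sum_{i\in\mathcal L}g_ig_i^T,\qquad g_i=e_{\pi(i)}-\Lambda e_i,\qquad \Lambda=48m^3t^{3/2},
$$

where $e_i$ is the $i$th coordinate vector. Then $G$ is sparse and $I\le G\le(\Lambda^2+m)I\le\kappa I$. Also $\gamma_o=\delta_o$, $\gamma_i=-\Lambda\delta_{\pi(i)}$ for $i\in\mathcal L$, and

$$
\delta^T\gamma\le m\|\delta\|^2\le2mtN.
$$

We first estimate $\operatorname{trace}(A)$ in two ways. Let $x=\sum_{i\in\mathcal L}e_i$. The Cauchy–Schwarz inequality gives

$$
\Lambda^2\sigma^2=(x^TA\delta)^2\le(x^TAx)\,\delta^T\gamma\le m\operatorname{trace}(A)\cdot2mtN,
$$

and so by (3.6)

$$
\operatorname{trace}(A)\ge12m\Lambda\sigma. \tag{3.7}
$$

Let $h_j=\sqrt{K_{jj}}/\delta_j$ when $\delta_j>0$, and let $h^*$ be the largest value of $h_{\pi(i)}$ for $i\in\mathcal L$. For such $i$, (2.1) gives $K_{ii}=1$. Hence

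$$
g_i^T(I-K)g_i=1-K_{\pi(i)\pi(i)}+2\Lambda K_{i\pi(i)}\le1+2\Lambda\delta_{\pi(i)}h^*.
$$

It follows from (2.2) and (3.6) that

$$
\operatorname{trace}(A)=N+\operatorname{trace}(G(I-K))\le3N+2\Lambda\sigma h^*\le\Lambda\sigma(1+2h^*).
$$

Comparison with (3.7) shows that $h^*\ge5m$.

Next let $X_j=K^{1/2}e_j$. On an edge with $\delta_i,\delta_j>0$, (2.1) gives

$$
|h_i-h_j|\le\|X_i/\delta_i-X_j/\delta_j\|=(\delta_i^{-2}+\delta_j^{-2})^{1/2}\le1/\delta_i+1/\delta_j.
$$

Sum this along the path in $T$ from $o$ to the vertex at which $h^*$ is attained. At most $m$ vertices on the path have $\delta_i\ne w_i$, and all have $\delta_i\ge1$. Thus (3.1) gives $h_o\ge5m-2(1+m)\ge4$, so that

$$
K_{oo}\ge16N. \tag{3.8}
$$

It remains to estimate $\|A\|$. For a neighbour $j$ of $o$, let $\xi_j=X_j-(\delta_j/\delta_o)X_o$. By (2.1), $\|\xi_j\|^2\le2$. Since $\sum_jA_{oj}\delta_j=\delta_o$, the equation $(AK)_{oo}=1$ becomes

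$$
1=K_{oo}+\sum_{j\ne o}A_{oj}\,\xi_j^TX_o.
$$

Writing $a=\sum_{j\ne o}|A_{oj}|$, we deduce from (3.8) that

$$
a\ge(K_{oo}-1)/\sqrt{2K_{oo}}\ge2\sqrt N.
$$

Row $o$ of $A\delta=\gamma$ also gives $A_{oo}\le1+a/\sqrt N\le3a/(2\sqrt N)$. Therefore

$$
\|A\|\ge\frac{\|Ae_o\|^2}{A_{oo}}\ge\frac{a^2}{mA_{oo}}\ge\frac{2a\sqrt N}{3m}\ge\frac Nm.
$$

Together with (3.8) this proves (3.5). □

Thus for every pattern, and $\kappa\ge(14m^2)^3$,

$$
\frac1m\,N\!\left(\frac{\kappa^{1/3}}{14m^2}\right)\le\sup\|A\|\le8m\kappa^2\,N\big((26m\kappa)^3\big), \tag{3.9}
$$

where the supremum is over the same data as for $\chi$.

## 4. Patterns with no fill-in.

To bound the condition number it is necessary to pass from the diagonal of $K$ to its norm. When there is no fill-in, this can be done by showing that the elements of $K$ decay away from the diagonal.

LEMMA 4.1. *If $\Gamma$ has no fill-in and $\theta=1/(m^2\kappa M^2)$, then $|K_{ij}|\le Me^{-\theta\operatorname{dist}(i,j)}$.*

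*Proof.* The case $i=j$ is in (3.4), so let $r=\operatorname{dist}(i,j)\ge1$. For $0\le l<r$, consider the subgraph induced by the vertices at distance greater than $l$ from $i$, and let $C_l$ be its component containing $j$. Let $S_l$ be the set of vertices outside $C_l$ that are adjacent to $C_l$, and put $S_r=\{j\}$. The vertices of $S_l$ are at distance $l$ from $i$. Also $S_0=\{i\}$ and $S_{l+1}\subset C_l$.

Each $S_l$ is a clique, by the argument of Dirac [5]. Two nonadjacent vertices of $S_l$ could be joined by a shortest path through $C_l$, and by a shortest path through the vertices at distance less than $l$ from $i$. These paths would form a chordless cycle of length at least four. The lowest numbered vertex of that cycle would cause fill-in. Hence $|S_l|\le m$.

Write $C=C_l$ and $S=S_l$. The rows $C$ of $AK=I$ give $K_{Cq}=-A_{CC}^{-1}A_{CS}K_{Sq}$ for every $q\notin C$. Applying this for $q\in S$ and for $q=i$ shows that $K_{Ci}=K_{CS}K_{SS}^{-1}K_{Si}$. The vectors $u_l=K_{S_lS_l}^{-1/2}K_{S_li}$ therefore satisfy

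$$
u_{l+1}=Y_lu_l,\qquad Y_l=K_{S_{l+1}S_{l+1}}^{-1/2}K_{S_{l+1}S_l}K_{S_lS_l}^{-1/2}.
$$

By (3.4), the submatrix of $K$ on $S_l\cup S_{l+1}$ is at least $I/(m\kappa M)$, and its two diagonal blocks are at most $mMI$. Consequently

$$
\begin{bmatrix}I&Y_l^T\\Y_l&I\end{bmatrix}\ge\theta I,
$$

so $\|Y_l\|\le1-\theta$. The result follows because $\|u_0\|=\sqrt{K_{ii}}$ and $\|u_r\|=|K_{ij}|/\sqrt{K_{jj}}$. □

THEOREM 4.2. *A family of patterns with no fill-in and a common value of $m$ is uniformly stable if and only if $N(t)$ is bounded over the family for every $t$.*

*Proof.* Necessity follows from Theorem 3.3. For sufficiency, apply Lemma 3.1 with every edge of length $\theta$ and $s=\theta^{-2}$. This gives

$$
\sum_je^{-\theta\operatorname{dist}(i,j)}\le2N(200\theta^{-2}). \tag{4.1}
$$

Lemma 4.1 then bounds the row sums of $|K_{ij}|$, and hence

$$
\chi(\Gamma,\kappa)\le2m\kappa M^2\,N(200m^4\kappa^2M^4).
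$$

The right-hand side is bounded over the family. □

Inequality (4.1) holds for every pattern and every $\theta\in(0,1]$. It shows that $N(200\theta^{-2})\ge\frac12ne^{-\theta D}$, where $D$ is the diameter of $\Gamma$. Thus, by Theorem 3.3, no family with bounded $m$, unbounded $n$ and diameter $O(\ln n)$ is uniformly stable.

## 5. The critical rate of growth.

We say that $\Gamma$ has *growth* $(V,d)$, where $d\ge1$, if at most $Vr^d$ vertices are at distance less than $r$ from any vertex, for every integer $r\ge1$. We can then take $m\le2^dV$. Band matrices of fixed bandwidth have $d=1$, and a regular mesh in $d$ dimensions has exponent $d$. In this section $C$ and $c$ denote positive constants that depend only on $V$ and $d$.

LEMMA 5.1. *If $\Gamma$ has growth $(V,d)$, then $N(t)\le Ct^{d/(3-d)}$ when $d<3$, and $N(t)\le\exp(C\sqrt t)$ when $d=3$.*

*Proof.* Choose an integer $R$ and numbers $a_1\ge\dots\ge a_R>0$ such that

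$$
V\sum_{k=1}^Ra_k\big(k^d-(k-1)^d\big)\le1. \tag{5.1}
$$

By partial summation, for every vertex $i$ the sum of $a_{1+\operatorname{dist}(i,x)}$ over all $x$ with $\operatorname{dist}(i,x)<R$ is at most one.

Let $T$ be a $t$-tree. Call $x\in T$ *deep* if its path to the root has at least $R$ vertices $x=x_1,x_2,\dots,x_R$. For a deep vertex, Hölder's inequality and (3.1) give

$$
\sum_{k=1}^Ra_kw_{x_k}^2\ge\Big(\sum_{k=1}^Ra_k^{1/3}\Big)^3=:\sigma.
$$

Now sum over all deep vertices. If $x_k=i$ then $k\ge1+\operatorname{dist}(i,x)$, so the total coefficient of $w_i^2$ is at most one. There are therefore at most $t|T|/\sigma$ deep vertices. At most $VR^d$ vertices are not deep. Thus $\sigma\ge2t$ implies $|T|\le2VR^d$.

If $d<3$, take $a_k=1/(VR^d)$. Then $\sigma=R^{3-d}/V$, and $R=\lceil(2Vt)^{1/(3-d)}\rceil$ suffices.

If $d=3$, take $a_k=1/(3Vbk^3)$, where $b=\sum_{k\le R}1/k\ge\ln R$. Then (5.1) holds and $\sigma=b^2/(3V)$, so $R=\lceil\exp\sqrt{6Vt}\,\rceil$ suffices. □

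THEOREM 5.2. *Consider patterns with no fill-in and growth $(V,d)$.*

(i) *If $d<3$, then $\chi(\Gamma,\kappa)\le C\kappa^{3(d+1)(d+3)/(3-d)}$.*

(ii) *If $d=3$, then $\chi(\Gamma,\kappa)\le\exp(C\kappa^{3/2})$. For a suitable fixed $V$ and every large $\kappa$, some tree of this growth has $\chi(\Gamma,\kappa)\ge\exp(c\kappa^{1/15})$.*

(iii) *If $d>3$, there are fixed $V$ and $\kappa$, and arbitrarily large trees of growth $(V,d)$, for which $\chi(\Gamma,\kappa)\ge n^2/4$.*

*Proof.* The growth condition implies that $\sum_je^{-\theta\operatorname{dist}(i,j)}\le C\theta^{-d}$. Theorem 3.2 and Lemma 4.1 therefore give

$$
\chi\le C(\kappa M^2)^{d+1}.
$$

By Lemma 5.1,

$$
M\le C\kappa^{(3+2d)/(3-d)}\quad(d<3),\qquad M\le\exp(C\kappa^{3/2})\quad(d=3), \tag{5.2}
$$

and the upper bounds follow.

For the lower bounds let $d\ge3$, and take a complete binary tree of height $J$. For $0\le j<J$, replace each of the $2^{J-j}$ edges between heights $j$ and $j+1$ by a path with $L_j=\lceil2^{j/d}\rceil$ edges. Call this a path of level $j$. The resulting tree $\Gamma$ has $m=4$ and $n\ge2^J$. It has no fill-in when children are numbered before their parents.

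To verify the growth, let $k$ be the least integer such that $2^{k/d}\ge2r$. Removing the edges and interior vertices of all paths of level at least $k$ leaves components with at most

$$
1+\sum_{j<k}2^{k-j}L_j\le7\cdot2^k
$$

vertices each. The set of vertices at distance less than $r$ from a given vertex cannot contain both ends of a removed path. It therefore meets at most one component and at most three removed paths. Its size is at most $14(2r)^d+6r$, independently of $J$.

Give the root weight $3$. Give weight $3L_j(j+1)^2$ to the vertices of each path of level $j$, other than its upper end. Along a path from the root, $\sum1/w_i\le(1+\pi^2/6)/3<1$. Using $L_j\le2\cdot2^{j/d}$, we find that the whole of $\Gamma$ is a $t$-tree with

$$
t=9+72\sum_{j<J}2^{-j(1-3/d)}(j+1)^4.
$$

Theorem 3.3 now gives $\chi\ge n^2/4$ for $\kappa\ge(224t)^3$. If $d>3$ then $t$ is bounded independently of $J$, which proves (iii). If $d=3$ then $t\le81J^5$, and (ii) follows on choosing $J$ proportional to $\kappa^{1/15}$. □

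By (2.3), the order $n^2$ in (iii) cannot be exceeded by any pattern.

## 6. Computing the update.

Fletcher computes $A$ by Newton's method in $\lambda$, and identifies the expense of this iteration as a practical difficulty. The preceding bounds show that a continuation version needs a number of steps that does not depend on $n$. Bounds of a similar type for the Newton systems in maximum determinant completion are given in [15].

Let $\delta_{[i]}$ be the restriction of $\delta$ to $i$ and its neighbours. The following facts are taken from [6, §§3 and 5], for a pattern with no fill-in.

Let $H_i(\lambda)$ be the submatrix of $H+\lambda\delta^T+\delta\lambda^T$ on $i$ and its later neighbours. If all these submatrices are positive definite, there is a unique sparse $A(\lambda)>0$ that satisfies (1.2). It is given by

$$
A(\lambda)=\sum_i\frac{H_i(\lambda)^{-1}e_ie_i^TH_i(\lambda)^{-1}}{e_i^TH_i(\lambda)^{-1}e_i}, \tag{6.1}
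$$

where the inverses are padded with zeros. The Jacobian $Q$ of $A(\lambda)\delta$ is symmetric and sparse. By [6, (5.14)] it satisfies

$$
-v^TQv\ge\tfrac12\|A(\lambda)^{-1}\|^{-2}\,\|\mathcal G(v\delta^T+\delta v^T)\|_F^2. \tag{6.2}
$$

Define $r_\tau(\lambda)=A(\lambda)\delta-(1-\tau)B\delta-\tau\gamma$.

THEOREM 6.1. *Let $\Gamma$ have no fill-in and growth $(V,d)$ with $d\le3$, and let $\delta_{[i]}\ne0$ for all $i$. There are constants $p$ and $C$, depending only on $V$, $d$ and $\kappa$, with the following property. Starting from $\lambda=0$, take one Newton step for each equation $r_\tau=0$, $\tau=1/p,2/p,\dots,1$, and then $k$ more steps for $r_1=0$. All the steps are well defined, each costs $O(n)$ arithmetic operations, and finally $\|A(\lambda)-A\|\le C2^{-2^k}$.*

*Proof.* All constants in this proof depend only on $V$, $d$ and $\kappa$. Let $D=\operatorname{diag}(\|\delta_{[i]}\|)$, $z=D\lambda$ and $F_\tau(z)=D^{-1}r_\tau(\lambda)$. This scaling does not alter Newton's method.

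If $\Delta=\mathcal G(\lambda\delta^T+\delta\lambda^T)$, then on an edge

$$
\lambda_i^2\delta_j^2+\lambda_j^2\delta_i^2=\Delta_{ij}^2-\tfrac12\Delta_{ii}\Delta_{jj}.
$$

Summing, and including the terms $\lambda_i^2\delta_i^2=\frac14\Delta_{ii}^2$, gives

$$
\|z\|^2\le m\|\Delta\|_F^2. \tag{6.3}
$$

The matrix $(1-\tau)B+\tau G$ satisfies (1.3). Hence $F_\tau$ has a zero $z(\tau)$, which is unique by (6.3), and $z(0)=0$. By §§3–5, the corresponding update and its inverse are uniformly bounded.

The elements of $H_i(\lambda)$ are affine in $z$ with bounded coefficients, and at most $m$ terms of (6.1) contribute to any row. It follows that $F_\tau$ is defined on a ball of fixed radius about $z(\tau)$ in the $\infty$-norm. On this ball $F_\tau'$ is uniformly bounded and Lipschitz continuous in that norm.

By (6.2) and (6.3), the sparse matrix $Z=-F_\tau'(z(\tau))$ has eigenvalues in a fixed interval $[\alpha,\beta]$ with $\alpha>0$. As in [4], the series

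$$
Z^{-1}=\beta^{-1}\sum_{l\ge0}(I-Z/\beta)^l
$$

shows that $|(Z^{-1})_{ij}|\le\alpha^{-1}(1-\alpha/\beta)^{\operatorname{dist}(i,j)}$. The growth condition then bounds $\|Z^{-1}\|_\infty$.

Consequently there is a fixed $\eta>0$ such that a Newton step reduces any error $e=\|z-z(\tau)\|_\infty\le\eta$ to at most $e^2/(2\eta)$. Also $\|\partial F_\tau/\partial\tau\|_\infty\le\kappa$, so the implicit function theorem bounds $\|z'(\tau)\|_\infty$.

Choose $p$ so that $z(\tau)$ moves by at most $\eta/2$ in each increment. By induction the error is at most $\eta/2$ after each of the first $p$ steps, and thereafter it decreases quadratically. The operation count holds because $Q$ factorizes without fill-in. □

## 7. Patterns with fill-in.

Theorem 3.2 and (5.2) do not depend on the absence of fill-in, but Lemma 4.1 does. Without it a second kind of instability is possible, in which all the elements of $A$ and $K$ are bounded and yet $A$ is nearly singular. The ideas needed here are familiar from statistical mechanics. The logarithmic test function below is of the type associated with the Mermin–Wagner theorem [10], and the example is essentially the spherical model of Berlin and Kac [2].

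THEOREM 7.1. *Let $\Gamma$ be any pattern of growth $(V,d)$.*

(i) *If $d\le2$, then $\chi\le\exp(C\kappa^{15})$, where $C$ depends only on $V$.*

(ii) *If $d\le3$, then $\chi\le Cn$, where $C$ depends only on $V$ and $\kappa$.*

(iii) *There is a constant $\kappa_0\approx4.066$ such that, on periodic seven-point cubic meshes of even side, the data $B=I$, $G=\kappa I$, $\delta=(1,\dots,1)^T$ give $\operatorname{cond}(A)\ge\frac12(\kappa-\kappa_0-o(1))\,n$ as $n\to\infty$.*

*Proof.* For (i), let $\mu$ be the least eigenvalue of $A$. Scale its eigenvector $u$ so that $u_o=1=\max|u_i|$. For an integer $R\ge2$ put

$$
k_i=1+\operatorname{dist}(o,i),\qquad \eta_i=\max(0,\,1-\ln k_i/\ln R),\qquad v_i=\eta_iu_i.
$$

Then $1=v_o^2\le K_{oo}\,v^TAv$, and

$$
v^TAv=\mu\sum_i\eta_i^2u_i^2-\sum_{i\sim j}A_{ij}u_iu_j(\eta_i-\eta_j)^2.
$$

Partial summation gives

$$
\sum_{i\sim j}(\eta_i-\eta_j)^2\le\frac m{\ln^2R}\sum_{k_i\le R}k_i^{-2}\le\frac{5mV}{\ln R}.
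$$

Hence (3.4) implies

$$
1/M\le\mu VR^2+5mV\kappa M/\ln R.
$$

Taking $R=\lceil\exp(10mV\kappa M^2)\rceil$ gives $\mu\ge1/(2MVR^2)$. Since $M\le C\kappa^7$ by (5.2), part (i) follows.

Part (ii) follows from (2.3), (3.4) and (5.2).

For (iii), let $P$ be the adjacency matrix divided by six. Its eigenvalues $\nu$ lie in $[-1,1]$ and include $\pm1$. For $\xi\ge1$, the matrix

$$
A=\tfrac12\kappa\,\big(I+P+(I-P)/\xi\big)
$$

is feasible and has condition number $\xi$. By symmetry $K$ has a constant value $a$ on the diagonal and a constant value $b$ on the edges. Thus (1.2) holds, with $\lambda=\frac12b\delta$, if $a-b=1$. Because $a-b=\operatorname{trace}((I-P)K)/n$, this condition is

$$
\kappa=\frac2n\sum_\nu\frac{1-\nu}{1+\nu+(1-\nu)/\xi}. \tag{7.1}
$$

The right-hand side increases from $1$ to $\infty$ with $\xi$, so (7.1) determines the update. The simple eigenvalue $\nu=-1$ contributes $2\xi/n$. The others contribute at most

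$$
\frac2n\sum_{\nu\ne-1}\frac{1-\nu}{1+\nu}.
$$

This is a Riemann sum for a function with a single inverse-square singularity in three dimensions. It converges to $\kappa_0=4W-2$, where $W=1.51638\ldots$ is the mean of $3/(3+\cos x+\cos y+\cos z)$ over a period, which is Watson's integral [14]. □

For the data in (iii), the dense BFGS update has condition number $\kappa$.

## 8. Discussion.

The large trees in Theorem 5.2(iii) and the meshes in Theorem 7.1(iii) use $B=I$. Since the update is unchanged when $\delta$ is multiplied by a nonzero scalar, they arise on the first iteration of the ordinary quasi-Newton method, with any line search. It suffices to take $f(x)=\frac12x^TGx$ and the starting point $-G^{-1}\delta$.

The effect is distinct from that of Sorensen, because $G$ is well conditioned. The zero elements of $\delta$ in the tree examples are also inessential. There $\delta_{[i]}\ne0$ for all $i$, so by (6.2), (6.3) and the implicit function theorem the update depends continuously on $\delta$.

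By (2.2), the traces of $A$ and $K$ never exceed $2\kappa^2n$, so the mean eigenvalue gives no warning of either kind of instability. For a pattern with no fill-in and polynomial growth, the proof of Lemma 4.1 shows that it is enough to monitor the largest diagonal elements of $A$ and $K$. Both are available in Fletcher's algorithm. On a three-dimensional mesh this test is not sufficient.

The results concern a single update, and make no claim about the convergence of the outer iteration. The constants and the powers of $\kappa$ have not been optimized, and the bound in Theorem 6.1 is not proposed as a practical step count. The following questions remain open.

- What are the sharp powers of $\kappa$, particularly for tridiagonal matrices?
- Is there a bound for band matrices that is independent of the bandwidth as well as of $n$?
- What condition, in addition to boundedness of $N(t)$, characterizes uniform stability of the update when there is fill-in?
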